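\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\emn}[2]{\mathcal{E}_{#1,#2}}
\newcommand{\pmax}{p_{max}}
\newcommand{\pmin}{p_{min}}
\newcommand{\vc}{v_{\mathrm{cor}}}
\newcommand{\vu}{v_{\mathrm{unc}}}
\newcommand{\uc}{u_{\mathrm{cor}}}
\newcommand{\uu}{u_{\mathrm{unc}}}

\begin{document}
\title{A Short Proof of the Price of Uncorrelation Bounds in Adversarial Congestion Team Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Price of Uncorrelation Bounds}
\institute{}
\maketitle

\begin{abstract}
We consider the team congestion games of Orzech and Rinard, in which $n$ agents cross an acyclic graph $G$ with unit edge costs while $k$ interceptors each add a penalty $\alpha$ to one edge. Orzech and Rinard showed, for two cost functions, that losing shared randomness multiplies the agents' cost by at most $\min(m_c,n)$, where $m_c$ is the mincut size of $G$, and that the factor tends to $m_c(1-(1-1/m_c)^n)$ as $\alpha\to\infty$.

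We give a short proof of their theorem, including its explicit thresholds on $\alpha$. The proof treats both cost functions at once, and replaces the original upper bounds with one stronger inequality: the factor never exceeds its limit. As a by-product we confirm their conjecture that, for the SUM cost, mixing uniformly over a suitable set of edge-disjoint paths is optimal for uncorrelated agents.
\end{abstract}

\section{Introduction}
Routing against an adversary is a classical use of randomization in games \cite{WW95}. When the travelers form a team, it matters whether they can toss their coins together. The \emph{price of uncorrelation} (PoU) \cite{BCDG17} measures how much. It divides the best cost that a team can guarantee with independent coins by the best cost that it can guarantee with shared coins.

We consider the game introduced by Orzech and Rinard \cite{OR23}. Each of $n$ agents picks an $s$--$t$ path in a directed acyclic graph $G$ whose edges cost 1. Each of $k$ interceptors raises the cost of one edge by $\alpha$. Under the SUM cost the team pays once for every edge that it uses, and under the MAX cost it pays for its most expensive path. In general games the PoU can be exponential in $n$ \cite{BCDG17}. The main theorem of \cite{OR23} says that here it is at most linear, and determines it for large $\alpha$. Our goal is a simpler proof of that theorem.

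\medskip\noindent
{\bf Illustrating example\ }
The upper bound can already be seen on two paths.

\begin{example}
Let $G$ consist of two disjoint paths of lengths 1 and 3, and take the SUM cost with $n=2$, $k=1$ and $\alpha=10$. The total cost present in the graph is $1+3+10=14$. If one shared fair coin picks a path for both agents, every edge is used with probability $\frac12$, and the team pays $\frac12\cdot14$. With two private fair coins, every edge is used with probability $\frac34$, and the team pays $\frac34\cdot14$. The total cancels in the ratio, which is $\frac32$.
\end{example}

This cancellation is available in every graph, because correlated agents always have an optimal strategy that is uniform over edge-disjoint paths.

\subsection{Our results}
Let $m_c$ be the mincut size of $G$, and let $\emn{m_c}{n}=m_c(1-(1-1/m_c)^n)$. This number lies between $\frac12\min(m_c,n)$ and $\min(m_c,n)$.

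\begin{theorem}[Informal version of Theorem \ref{thm:main} and Corollary \ref{cor:bounds}]
For both the SUM and MAX costs, the PoU is at most $\emn{m_c}{n}$ for every $\alpha>0$, and tends to $\emn{m_c}{n}$ as $\alpha\to\infty$. In particular, it is $\Theta(\min(m_c,n))$ for large enough $\alpha$.
\end{theorem}

Corollaries \ref{cor:bounds} and \ref{cor:uniform} recover Theorems 5--7 and Corollary 2 of \cite{OR23} with their original thresholds. The upper bound $(1+\e)\emn{m_c}{n}$, proved there for large $\alpha$, now holds with $\e=0$ for all $\alpha$. We also do not need their standing assumption for MAX that $k\alpha$ exceeds the difference between the longest and shortest path lengths.

The same tools settle the conjecture in \cite[Equation (5)]{OR23}. The proof of the bounds does not use this result.

\begin{theorem}[Informal version of Theorem \ref{thm:sum}]
For the SUM cost and every $\alpha>0$, uncorrelated agents have an optimal strategy in which they all mix uniformly over the same set of edge-disjoint paths.
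\end{theorem}

\subsection{Our techniques}
We describe the three steps, and what each replaces in \cite{OR23}.

\paragraph{Solving the correlated game first}
The original proof has separate arguments for the upper bounds $n$, $m_c$ and $(1+\e)\emn{m_c}{n}$. We instead compute the correlated cost exactly. Dividing one agent's edge probabilities by their maximum gives a flow that respects unit capacities, and such a flow is an average of sets of edge-disjoint paths. One of these sets is therefore optimal, and the cancellation in the example gives all three bounds together.

\paragraph{Averaging over a cut}
The lower bound needs an edge that uncorrelated agents are likely to use. Lemma 4 of \cite{OR23} finds one by moving probability onto the paths of a maximum flow, equalizing these paths by a continuity argument, and solving a constrained maximization problem by averaging and the AM--GM inequality. We apply their averaging and AM--GM directly to the edges of a mincut. This works for an arbitrary product strategy, so both reductions and the maximization problem disappear.

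\paragraph{Treating both costs together}
MAX never exceeds SUM. We bound the agents' cost from above using SUM and from below using MAX, so each estimate is proved once.

\subsection{Organization}
Section \ref{sec:lit} discusses earlier work, Section \ref{sec:defs} sets up the model, and Section \ref{sec:costs} states the results. Appendices \ref{app:lemma} and \ref{app:main} contain the whole proof of the PoU bounds. Appendix \ref{app:uniform} proves the additional results on uniform strategies.

\section{Related Work}\label{sec:lit}
\paragraph{Team-maxmin equilibria and the PoU}
Von Stengel and Koller \cite{vSK97} introduced team-maxmin equilibria, and Basilico et al.\ \cite{BCDG17} defined the PoU. The model and the theorem that we reprove are due to Orzech and Rinard \cite{OR23}, whose proof is the only earlier one we know of. For SUM, they obtain the bound $\emn{m_c}{n}$ when both kinds of agents are \emph{restricted} to uniform strategies \cite[Theorem 8]{OR23}. We use their comparison of shared and private uniform sampling, and observe that the restriction costs correlated agents nothing. They also prove Theorem \ref{thm:sum} for graphs whose $s$--$t$ paths are all disjoint \cite[Theorem 10]{OR23}, and our extension keeps their use of AM--GM and concavity.

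\paragraph{Network interdiction}
Correlated agents act as one traveler, and that case is classical. Washburn and Wood \cite{WW95} solve a game between one evader and one inspector by network flows. Fulkerson and Harding \cite{FH77} show that spending a budget on lengthening edges, so as to maximize the shortest path, is a parametric mincost flow problem. With budget $k\alpha$ this is our correlated game seen from the interceptors' side, so Lemma \ref{lmm:cor} is essentially a special case of their result. We prove it directly.

\paragraph{Flow rounding}
Lemma \ref{lmm:round} is the standard integrality of network flows \cite{FF62} in probabilistic form. We include the usual proof by cycle canceling, as presented for example by Kang and Payor \cite{KP15}.

\section{Preliminaries}\label{sec:defs}
\subsection{Notations}
We write $\Delta(X)$ for the distributions on a finite set $X$, and $U_X$ for the uniform one. For a set or tuple $X$ of sets, $\bigcup X$ is the union of its members. For integers $\ell,n\ge1$, let
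\[
\emn{\ell}{n}=\ell\Bigl(1-\Bigl(1-\frac1\ell\Bigr)^n\Bigr)=\sum_{j=0}^{n-1}\Bigl(1-\frac1\ell\Bigr)^j .
\]
The first expression is at most $\ell$. The second lies in $[1,n]$ and is nondecreasing in $\ell$ and in $n$. Since $(1-1/h)^h\le\frac12$ for $h=\min(\ell,n)$, we get
\begin{equation}\label{eq:E}
\tfrac12\min(\ell,n)\le\emn{h}{h}\le\emn{\ell}{n}\le\min(\ell,n).
\end{equation}

\subsection{The model}
{\bf The graph\ }
$G=(V,E,s,t)$ is a finite directed acyclic multigraph with $s\ne t$ and at least one $s$--$t$ path. Paths are sets of edges, $P_{st}$ is the set of $s$--$t$ paths, and $\pmin,\pmax$ are a shortest and a longest one.

\medskip\noindent
{\bf The strategies and cost functions\ }
Fix integers $n,k\ge1$ and a real $\alpha>0$. The agents pick $a\in(P_{st})^n$ and the interceptors pick $d\in E^k$. The agents' cost $C(a,d)$ is one of
\begin{gather}
\Bigl|\bigcup a\Bigr|+\alpha\sum_{j\le k}1\Bigl\{d_j\in\bigcup a\Bigr\},\tag{SUM}\\
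\max_{i\le n}\Bigl(|a_i|+\alpha\sum_{j\le k}1\{d_j\in a_i\}\Bigr).\tag{MAX}
\end{gather}
Unless a statement names one of them, it applies to both. A mixed strategy $\sigma$ of the agents guarantees the cost $F(\sigma)=\max_{d\in E^k}\E_{a\sim\sigma}C(a,d)$.

\medskip\noindent
{\bf Price of uncorrelation\ }
Correlated agents may use any distribution, and uncorrelated agents only product distributions. The PoU is $r=\vu/\vc$, where
\[
\vc=\min_{\sigma\in\Delta((P_{st})^n)}F(\sigma),\qquad
\vu=\min_{\sigma\in(\Delta(P_{st}))^n}F(\sigma).
\]

\noindent
{\bf $G$ as a flow network\ }
A \emph{mincut} is a smallest set of edges that meets every $s$--$t$ path, and $m_c$ is its size. A \emph{packing} is a nonempty set of pairwise edge-disjoint $s$--$t$ paths. By the maxflow-mincut theorem \cite{FF62}, a largest packing has exactly $m_c$ paths. The \emph{weight} of a packing $P$ is
\[
w(P)=k\alpha+\Bigl|\bigcup P\Bigr| .
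\]

\subsection{General lemmas}
The PoU bounds use only two properties of $C$. First, $C\le\mathrm{SUM}$ because $a_i\subseteq\bigcup a$. So if $\sigma$ uses only edges of a packing $P$, and each of them lies in $\bigcup a$ with probability $q$, then linearity of expectation gives
\begin{equation}\label{eq:up}
F(\sigma)\le q\,w(P).
\end{equation}
Second, $C\ge\mathrm{MAX}$. So for every agent $i$ and every edge $e$,
\begin{equation}\label{eq:low}
C(a,(e,\dots,e))\ge|a_i|+k\alpha\cdot1\{e\in a_i\}.
\end{equation}

We also need to turn a random path into a random packing.

\begin{lemma}\label{lmm:round}
Let $p$ be a random $s$--$t$ path, and let $b=\max_e\Pr(e\in p)$. There is a random packing $Q$ with $\E|Q|=1/b$ and $\E|\bigcup Q|=\E|p|/b$.
\end{lemma}

\section{SUM and MAX Costs}\label{sec:costs}
\subsection{General $s$--$t$ graphs}\label{subsec:general}
The proofs for this subsection are in Appendix \ref{app:main}. We start with correlated agents. They do best by traveling together on a uniformly random path of a packing with the least weight per path.

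\begin{lemma}\label{lmm:cor}
$\vc=\min_Pw(P)/|P|$, where $P$ ranges over all packings.
\end{lemma}

Uncorrelated agents can sample from the same packing, each on their own. Whatever they do, some edge of a mincut is used with probability at least $\emn{m_c}{n}/m_c$.

\begin{lemma}\label{lmm:unc}
For every packing $P$,
\[
|\pmin|+k\alpha\,\frac{\emn{m_c}{n}}{m_c}\;\le\;\vu\;\le\;\emn{|P|}{n}\,\frac{w(P)}{|P|}.
\]
\end{lemma}

Dividing one lemma by the other gives the main result.

\begin{theorem}\label{thm:main}
For both the SUM and MAX costs, all $n,k\ge1$ and all $\alpha>0$,
\[
\frac{|\pmin|+k\alpha\,\emn{m_c}{n}/m_c}{|\pmax|+k\alpha/m_c}\;\le\;r\;\le\;\emn{m_c}{n}.
\]
\end{theorem}

In the next corollary, Items 1--4 are those of \cite[Theorem 7]{OR23}, except that Item 2 no longer has a condition on $\alpha$.

\begin{corollary}\label{cor:bounds}
Let $\e>0$. For both the SUM and MAX costs:
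\begin{enumerate}
\item $r\le\min(m_c,n)$.
\item $r\le(1+\e)\emn{m_c}{n}$.
\item If $\alpha\ge\frac{m_c}{k\emn{m_c}{n}\e}\bigl((1-\e)\emn{m_c}{n}\,n|\pmax|-|\pmin|\bigr)$, then $r\ge(1-\e)\emn{m_c}{n}$.
\item $\lim_{\alpha\to\infty}r=\emn{m_c}{n}$.
\item If $k\alpha\ge m_c|\pmax|$, then $r\ge\frac14\min(m_c,n)$.
\end{enumerate}
\end{corollary}

The lower bounds do need a condition on $\alpha$. Sending every agent along $\pmin$ shows that $r\le1+k\alpha/|\pmin|$.

\subsection{Uniform strategies}\label{subsec:uniform}
The proofs for this subsection are in Appendix \ref{app:uniform}. Call a packing a \emph{prefix} if, for some $i$, it consists of $i$ shortest paths of an inclusion-maximal packing. In the uniform strategies of \cite{OR23}, the agents sample from $U_P$ for a prefix $P$. Let $\uu$ be the least value of $F$ when they sample independently, and $\uc$ the least value when they share one sample. The \emph{uniform PoU} is $r_U=\uu/\uc$.

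Lemmas \ref{lmm:cor} and \ref{lmm:unc} also give the approximation results \cite[Theorems 5 and 6]{OR23}.

\begin{corollary}\label{cor:uniform}
Let $\e>0$ and $D=n|\pmax|-(1+\e)|\pmin|$. For both the SUM and MAX costs:
\begin{enumerate}
\item If $\alpha\ge\frac{m_cD}{k\e\emn{m_c}{n}}$, then $\uu\le(1+\e)\vu$.
\item If $\alpha\ge\frac{m_cD}{k\e}$, then $\frac1{1+\e}\le r/r_U\le1+\e$.
\end{enumerate}
\end{corollary}

For SUM, one further convexity argument removes the error altogether.

\begin{theorem}\label{thm:sum}
For the SUM cost, all $n,k\ge1$ and all $\alpha>0$,
\[
\vu=\uu=\min_P\;\emn{|P|}{n}\,\frac{w(P)}{|P|},
\]
where $P$ ranges over all packings. Moreover, $r=r_U$.
\end{theorem}

\begin{thebibliography}{BCDG17}
\bibitem[BCDG17]{BCDG17}
N. Basilico, A. Celli, G. De Nittis and N. Gatti. Team-maxmin equilibrium: efficiency bounds and algorithms. In \emph{Proceedings of AAAI}, 2017. arXiv:1611.06134.

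\bibitem[FF62]{FF62}
L. R. Ford, Jr.\ and D. R. Fulkerson. \emph{Flows in Networks}. Princeton University Press, 1962.

\bibitem[FH77]{FH77}
D. R. Fulkerson and G. C. Harding. Maximizing the minimum source-sink path subject to a budget constraint. \emph{Mathematical Programming} 13:116--118, 1977.

\bibitem[KP15]{KP15}
D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.

\bibitem[OR23]{OR23}
E. Orzech and M. Rinard. Correlated vs.\ uncorrelated randomness in adversarial congestion team games. arXiv:2308.08047, 2023.

\bibitem[vSK97]{vSK97}
B. von Stengel and D. Koller. Team-maxmin equilibria. \emph{Games and Economic Behavior} 21:309--321, 1997.

\bibitem[WW95]{WW95}
A. Washburn and K. Wood. Two-person zero-sum games for network interdiction. \emph{Operations Research} 43(2):243--251, 1995.
\end{thebibliography}

\appendix

\section{Proof of the General Lemma}\label{app:lemma}
\begin{proof}[of Lemma \ref{lmm:round}]
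Put flow $\Pr(e\in p)/b\le1$ on each edge $e$, and flow $1/b\ge1$ on a new edge from $t$ to $s$. Flow is conserved at every vertex, so no vertex meets exactly one edge with a non-integer value. Such edges, if there are any, therefore contain a cycle when directions are ignored. Push flow around this cycle until some value first becomes an integer. The current flow lies between the outcomes of the two directions of pushing, so we can choose the direction at random in a way that preserves its mean.

Repeating this rounds every value up or down to an integer and preserves all means. The result is 0 or 1 on each edge of $G$, and some $j\ge1$ on the new edge. As $G$ is acyclic, its edges of value 1 split into $j$ edge-disjoint $s$--$t$ paths. Let $Q$ be this packing.
\qed\end{proof}

\section{Omitted Proofs in Section \ref{subsec:general}}\label{app:main}
\begin{proof}[of Lemma \ref{lmm:cor}]
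Let $\lambda=\min_Pw(P)/|P|$. If all agents follow one path drawn from $U_P$, then \eqref{eq:up} applies with $q=1/|P|$. Hence $\vc\le\lambda$.

Conversely, let $a\sim\sigma$ for any strategy $\sigma$, and apply Lemma \ref{lmm:round} to $p=a_1$. By \eqref{eq:low} at an edge with $\Pr(e\in a_1)=b$,
\[
F(\sigma)\ge\E|a_1|+k\alpha b=b\E w(Q)\ge b\lambda\E|Q|=\lambda .
\]
Hence $\vc\ge\lambda$.
\qed\end{proof}

\begin{proof}[of Lemma \ref{lmm:unc}]
If the agents draw independently from $U_P$, then \eqref{eq:up} applies with $q=1-(1-1/|P|)^n=\emn{|P|}{n}/|P|$. This is the upper bound.

Now let $a\sim\sigma$ for any product strategy $\sigma$, and fix a mincut. Every agent uses at least one of its $m_c$ edges, so one of these edges $e$ has $\sum_i\Pr(e\in a_i)\ge n/m_c$. By independence and AM--GM,
\begin{equation}\label{eq:amgm}
\Pr\Bigl(e\notin\bigcup a\Bigr)=\prod_i\bigl(1-\Pr(e\in a_i)\bigr)\le\Bigl(1-\frac1n\sum_i\Pr(e\in a_i)\Bigr)^n .
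\end{equation}
Thus $e$ is used with probability at least $1-(1-1/m_c)^n=\emn{m_c}{n}/m_c$. By \eqref{eq:low}, the cost against $(e,\dots,e)$ is always at least $|\pmin|$, and is at least $|\pmin|+k\alpha$ when $e$ is used. This is the lower bound.
\qed\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
Let $P$ attain the minimum in Lemma \ref{lmm:cor}. Since $|P|\le m_c$, Lemma \ref{lmm:unc} gives $\vu\le\emn{|P|}{n}\vc\le\emn{m_c}{n}\vc$.

Taking a packing of $m_c$ paths in Lemma \ref{lmm:cor} gives $\vc\le|\pmax|+k\alpha/m_c$. Together with the lower bound of Lemma \ref{lmm:unc}, this is the other inequality.
\qed\end{proof}

\begin{proof}[of Corollary \ref{cor:bounds}]
Items 1, 2, 4 and 5 are immediate from Theorem \ref{thm:main} and \eqref{eq:E}. The hypothesis of Item 3 rearranges to
\[
(1-\e)\emn{m_c}{n}\le\frac{|\pmin|+k\alpha\,\emn{m_c}{n}/m_c}{n|\pmax|+k\alpha/m_c},
\]
and the right-hand side is at most $r$ by Theorem \ref{thm:main}.
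\qed\end{proof}

\section{Omitted Proofs in Section \ref{subsec:uniform}}\label{app:uniform}
\begin{proof}[of Corollary \ref{cor:uniform}]
Let $(u,v,z)$ be either $(\uu,\vu,k\alpha\emn{m_c}{n}/m_c)$ or $(\uc,\vc,k\alpha/m_c)$. In both cases
\[
|\pmin|+z\le v\le u\le n|\pmax|+z .
\]
The first inequality comes from Lemma \ref{lmm:unc} or Lemma \ref{lmm:cor}. The last is \eqref{eq:up} for a packing of $m_c$ paths, which is a prefix, together with $\emn{m_c}{n}\le n$. So $1\le u/v\le1+\e$ whenever $\e z\ge D$. The hypothesis of Item 1 gives this for the first triple. The hypothesis of Item 2 gives it for both, and $r/r_U=(\uc/\vc)/(\uu/\vu)$.
\qed\end{proof}

\begin{proof}[of Theorem \ref{thm:sum}]
Let $\varphi(x)=1-(1-x)^n$, and let $g(y)=1/\varphi(1/y)$ for $y\ge1$. We first check that $g$ is convex. For $y>1$ and $z=1-1/y$,
\[
g'(y)=\frac{nz^{n-1}(1-z)^2}{(1-z^n)^2}=n\Bigl(\sum_{j=0}^{n-1}z^{\,j-(n-1)/2}\Bigr)^{-2}.
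\]
Apart from a possible middle term equal to 1, the sum consists of pairs $z^c+z^{-c}$, each decreasing on $(0,1)$. So $g'$ is nondecreasing.

The minimum in the statement is $\mu=\min_Pw(P)/g(|P|)$, and $\vu\le\mu$ by Lemma \ref{lmm:unc}. For the converse, let $a\sim\sigma$ for a product strategy $\sigma$. Let $p$ be the path of a uniformly random agent, put $x_e=\Pr(e\in p)$, and take $b$ and $Q$ from Lemma \ref{lmm:round}. Inequality \eqref{eq:amgm} holds for every edge, and $\varphi$ is concave on $[0,1]$ with $\varphi(0)=0$. Therefore
\[
\Pr\Bigl(e\in\bigcup a\Bigr)\ge\varphi(x_e)\ge\varphi(b)\,x_e/b .
\]
Place all interceptors on an edge with $x_e=b$. By the definition of SUM and Jensen's inequality,
\begin{align*}
F(\sigma)&\ge\varphi(b)\bigl(k\alpha+\E|p|/b\bigr)=\varphi(b)\E w(Q)\\
&\ge\mu\,\varphi(b)\E g(|Q|)\ge\mu\,\varphi(b)\,g(1/b)=\mu .
\end{align*}
So $\vu=\mu$.

Finally, any packing $P$ extends to an inclusion-maximal one, whose $|P|$ shortest paths form a prefix of weight at most $w(P)$. Thus prefixes attain both $\mu$ and the minimum in Lemma \ref{lmm:cor}. By \eqref{eq:up} we get $\uu=\vu$ and $\uc=\vc$, and hence $r=r_U$.
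\qed\end{proof}

\end{document}
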